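\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\LL}{\mathbb L}
\newcommand{\Cc}{\mathcal C}
\newcommand{\HB}{\mathbb H^2_{BMO}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qf}{\mathfrak q}
\newcommand{\Vco}{V^{\mathrm{co}}}

\title{Closing the Common Agency Gap by Information Design:\\ Risk-Neutral Principals in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
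Several risk-neutral Principals offer contracts, with unlimited liability, to an Agent with exponential utility who controls the drift of a Brownian output. When they all observe the output, competition typically leaves them with less than they would obtain by merging. We let an auditor choose which report on the output each Principal can contract upon. The auditor makes no payment, and the players send no messages. For smooth technologies in which effort responds to incentives, with Lipschitz and possibly path-dependent data, we show that suitable reports give strict Nash equilibria whose total payoff is arbitrarily close to the cooperative value. The main tool reduces implementation, under regularity and non-degeneracy conditions, to one scalar equation for each Principal. In the linear-quadratic model we determine, outside two borderline cases, when the cooperative value is attained exactly. It always is beyond an explicit critical maturity. For shorter maturities the answer is given by one inequality, which measures the conflict between the Principals. With identical Principals and a scalar output, it is attained if and only if $R^2\,\mathrm{Var}(\xi)>2$, where $R$ is the risk aversion of the Agent and $\xi$ is the cooperative wage, assumed non-constant.

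\medskip
\noindent{\bf Key words:} common agency, moral hazard, information design, BMO martingales.

\medskip
\noindent{\bf AMS subject classifications:} 91B43, 91A15, 93E20, 60H30.

\medskip
\noindent{\bf JEL subject classifications:} C73, D82, D86.
\end{abstract}

\section{Introduction}

Consider a physician who is paid by several insurers. None of them sees how much care he takes, and each ties her payment to the clinical results which a registry reports to her. If one insurer weakens her bonus scheme, the physician bears less risk and accepts a lower fee from her. She keeps this saving, while the decline in care is shared with the other insurers. They all reason in this way, and incentives end up weaker than those a single insurer would choose. The registry cannot regulate contracts, but it does decide what each insurer is told. How much of the loss can it repair?

The insurers are the Principals (\textit{she}) and the physician is the Agent (\textit{he}) in the common agency problem of Bernheim and Whinston \cite{BW}. With linear contracts and Gaussian noise, Dixit \cite{Dixit} found that $N$ Principals behave like a single one facing an Agent who is $N$ times more risk-averse. Mastrolia and Ren \cite{MR} brought the problem into the continuous-time setting of Holmstr\"om and Milgrom \cite{HM87}, using the methods of Sannikov \cite{San} and of Cvitani\'c, Possama\"i and Touzi \cite{CPT}. In their linear-quadratic model, the equilibrium effort equals the effort chosen by the merged firm only for a risk-neutral Agent \cite[Proposition 5.2]{MR}. Later models with several Principals include an Agent who switches between employers \cite{HRY} and Principals who design a joint contract \cite{BPS}.

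In \cite{BW,MR}, every Principal contracts on the whole output. It has long been known that this matters. Holmstr\"om and Milgrom \cite{HM88} compared joint and disjoint observations, and Dixit \cite{Dixit} proposed to strengthen incentives by confining each Principal to her own dimension of output. The work closest to ours is that of Maier and Ottaviani \cite{MO}, who show, for two Principals with linear contracts, that sharing performance measures may raise or lower welfare. Costa Lima, Moreira, Rodivilov and Shin \cite{LMRS} study disclosure between the owners of two independent projects. These papers compare a few given regimes. Optimisation over information structures \cite{BM} has been carried out for a single Principal, see for instance \cite{BTXZ}. We know of no corresponding result for common agency with hidden effort.

We allow any system of private, possibly random, reports on the path of the output, and nonlinear contracts written on these reports. The Principals are risk-neutral and the Agent has exponential utility. There are three main results.
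\begin{itemize}
\item A fully informed Principal must be indifferent, to first order, to every change of her contract. Theorem \ref{thm:main} shows that well-chosen reports remove all of these conditions but one: she must be indifferent to rescaling her own payment. Under integrability and regularity conditions, and a non-degeneracy condition when $N=2$, these $N$ scalar equations are necessary and sufficient for implementation.
\item For smooth technologies in which effort responds to incentives, with Lipschitz data, the supremum of the total equilibrium payoff over all reporting systems is the value of the merged firm (Theorem \ref{thm:value}). We assume neither a Markov structure nor concavity of the Principals' problems.
\item In the linear-quadratic model, Theorem \ref{thm:LQ} decides whether this supremum is attained, outside two borderline cases. The answer changes at an explicit maturity $T^\star$, beyond which a small bonus can induce the Agent to lower the expected value of that same bonus. This effect does not occur among linear contracts.
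\end{itemize}
Whenever they improve on the absence of any contract, our equilibria can also be made to survive the Agent's right to reject offers one by one (Proposition \ref{prop:reject}).

The reports are additive shares of the wage, in the spirit of secret sharing \cite{Shamir}. Each share is almost uninformative, in a sense close to differential privacy \cite{DMNS}. That privacy limits the gain from a deviation is an idea of McSherry and Talwar \cite{MT}, see also \cite{NST}, and our quadratic estimate is akin to those of \cite{DJW}. Privacy alone gives only approximate equilibria. To obtain exact ones, we solve the first-order conditions with signed measures and then add noise until these become probabilities. The latter device goes back to Ruzsa and Sz\'ekely \cite{RS} and was used in economics by Pomatto, Strack and Tamuz \cite{PST}. Unlike the mediator of Rahman and Obara \cite{RO}, our auditor gives no recommendation before the players act.

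As is usual in information design, we study the best equilibrium and do not claim uniqueness. The individual payments that we construct are very noisy, although their sum is not. The construction therefore relies on risk-neutral Principals and unlimited liability.

Section \ref{sec:model} presents the model. Section \ref{sec:agent} computes the reaction of the Agent to a small change of wage. Section \ref{sec:principals} constructs the reports and proves the general results, and Section \ref{sec:LQ} treats the linear-quadratic model.

\paragraph{Notations.} We fix $T>0$, $d\ge1$ and $N\ge2$. Let $\Omega$ be the space of continuous $\R^d$-valued paths on $[0,T]$ starting from $0$, with the uniform norm, the canonical process $X$, the Wiener measure $\PP$ and the augmented filtration $(\mathcal F_t)$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$, $\|\cdot\|_p$ for the norm of $L^p(\PP)$, and $\LL:=\bigcap_{p<\infty}L^p(\PP)$. For a progressive process $Z$ and a square-integrable random variable $\eta$, set
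\[
\|Z\|_p:=\Big\|\Big(\int_0^T|Z_t|^2dt\Big)^{\frac12}\Big\|_p,\quad
\|Z\|_*^2:=\sup_t\Big\|\E_t\int_t^T|Z_s|^2ds\Big\|_\infty,\quad
\|\eta\|_*^2:=\sup_t\big\|\E_t|\eta-\E_t\eta|^2\big\|_\infty.
\]
We write $Z\in\HB$ and $\eta\in BMO$ when the last two quantities are finite. For $\beta\in\HB$, let $\PP^\beta$ have density $\mathcal E(\int\beta\cdot dX)_T$, and let $W^\beta:=X-\int_0^\cdot\beta_tdt$. We use the following classical facts, see \cite[Chapters 2 and 3]{Kaz}.
\begin{itemize}
\item[(B1)] One has $\E_t(\int_t^T|Z_s|^2ds)^n\le n!\,\|Z\|_*^{2n}$ and $\E_t|\eta-\E_t\eta|^p\le C_p\|\eta\|_*^p$. If $\eta\in BMO$, then $\E e^{c|\eta|}<\infty$ for some $c>0$.
\item[(B2)] $\PP^\beta$ is a probability equivalent to $\PP$, under which $W^\beta$ is a Brownian motion with the martingale representation property. Uniformly over $\beta$ in a ball of $\HB$, the norms $\|Z\|_*$ computed under $\PP$ and $\PP^\beta$ are equivalent, and the density of each of these two measures with respect to the other satisfies a reverse H\"older inequality.
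\end{itemize}
Thus, uniformly over such a ball, for each $q$ there is $p<\infty$ such that the $L^q$ norm under one of the measures is bounded by a constant times the $L^p$ norm under any other. Moreover $\|\eta\|_*$, computed under $\PP^\beta$, is at most a constant times its value under $\PP$.

\section{The multi-Principal/Agent model with private reports}\label{sec:model}

The Agent chooses a progressive effort $\nu$ with values in a Borel subset $A$ of a Euclidean space. It produces the drift $b_t(\omega,\nu_t)\in\R^d$ at the cost $c_t(\omega,\nu_t)\ge0$. The functions $b$ and $c$ are jointly measurable and progressive, and we usually omit $\omega$. An effort is admissible if $b(\nu)\in\HB$ and $\int_0^Tc_t(\nu_t)dt<\infty$ a.s. The law of the output $X$ is then $\PP^{b(\nu)}$. Set
\[
g_t(z):=\sup_{a\in A}\{b_t(a)\cdot z-c_t(a)\},\qquad z\in\R^d.
\]
The next assumption is in force throughout the paper.

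\begin{assumption}\label{ass:tech}
The supremum is attained at a unique point $\nu^\star_t(z)$, which is jointly measurable and progressive, and $g_t(0)=0$. The function $g_t$ is of class $C^2$, with gradient $m_t$ and Hessian $K_t$. Uniformly in $(t,\omega)$, the vector $m_t(0)$ is bounded and the map $z\mapsto K_t(z)$ is bounded and Lipschitz.
\end{assumption}

Since $b_t(\nu_t^\star(z))$ is a subgradient of $g_t$ at $z$, it equals $m_t(z)$. The assumption holds for instance if $A=\R^d$, $b(a)=a$, and $c$ is a strongly convex function of $a$ with a Lipschitz Hessian and minimum $0$.

For a total payment $F$, the Agent maximises the expectation of $-\exp(-R(F-\int_0^Tc_t(\nu_t)dt))$, where $R>0$. His reservation utility is normalised to $-1$. As in \cite{MR}, we put $G_t(z):=\frac R2|z|^2-g_t(z)$ and denote by $\Cc$ the set of wages
\begin{equation}\label{eq:wage}
\xi=y+\int_0^TG_t(Z_t)dt+\int_0^TZ_t\cdot dX_t,\qquad y\in\R,\quad Z\in\HB.
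\end{equation}
By (B1), $\Cc\subset BMO$. Proposition \ref{prop:agent} below shows that $\xi$ determines $y=y(\xi)$ and $Z$, that $y(\xi)$ is the certainty equivalent of the Agent, and that his best response gives the output the law $\Q^\xi:=\PP^{m(Z)}$.

Principal $i$ receives $\ell_i\in\LL$ at time $T$, and $L:=\sum_i\ell_i$. As in \cite{MO}, she can write her contract only on the performance measure supplied to her.

\begin{definition}[Reporting system]
A reporting system consists of measurable spaces $E_1,\dots,E_N$ and a Markov kernel from $\Omega$ to $E_1\times\dots\times E_N$. At time $T$, the reports $S=(S_1,\dots,S_N)$ are drawn from this kernel, given $X$. A contract of Principal $i$ is a measurable map $f_i:E_i\to\R$ such that $f_i(S_i)$ has moments of all orders when $X$ has law $\PP$.
\end{definition}

The reporting system is common knowledge. We write $\E^\xi$ for the expectation when $X$ has law $\Q^\xi$. The reports are drawn after all effort has been made, so a profile $f=(f_1,\dots,f_N)$ is equivalent for the Agent to the \textit{effective wage}
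\[
\xi^f:=-\frac1R\log\E\big[e^{-R\sum_if_i(S_i)}\,\big|\,X\big].
\]
The profile is admissible if $\xi^f\in\Cc$ and $y(\xi^f)\ge0$. Principal $i$ then obtains
\[
J_i(f):=\E^{\xi^f}[\ell_i-f_i(S_i)].
\]

\begin{definition}[Nash equilibrium]
An admissible profile $f$ is an equilibrium if $J_i(f_i',f_{-i})\le J_i(f)$ for every $i$ and every admissible profile $(f_i',f_{-i})$. It is strict if equality implies $f_i'(S_i)=f_i(S_i)$ a.s.
\end{definition}

The choice $S_1=\dots=S_N=X$ gives the game of \cite{MR} with risk-neutral Principals. Adding to the contracts constants which sum to zero preserves equilibria, so the total payoff can be divided freely.

\paragraph{Aggregated offer.} A merged firm which observes $X$ obtains the \textit{cooperative value}
\[
\Vco:=\sup\{\E^\xi[L-\xi]:\ \xi\in\Cc,\ y(\xi)\ge0\}.
\]
By Jensen's inequality, every admissible profile satisfies
\begin{equation}\label{eq:jensen}
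\sum_iJ_i(f)\le\E^{\xi^f}[L-\xi^f]\le\Vco,
\end{equation}
and the first inequality is strict unless $\sum_if_i(S_i)=\xi^f$ a.s. An equilibrium is called \textit{efficient} if its total payoff is $\Vco$.

\section{Solving the Agent problem}\label{sec:agent}

We begin with the usual verification argument, see \cite{CPT,MR}.

\begin{proposition}\label{prop:agent}
For $\xi\in\Cc$, the pair $(y,Z)$ in \eqref{eq:wage} is unique. The value of the Agent is $-e^{-Ry}$, his unique optimal effort is $\nu^\star(Z)$, and
\begin{equation}\label{eq:bill}
\E^\xi[\xi]=y+\E^\xi\int_0^T\Big(c_t(\nu^\star_t(Z_t))+\frac R2|Z_t|^2\Big)dt.
\end{equation}
\end{proposition}

\begin{proof}
Let $\xi,\xi'$ correspond to $(y,Z),(y',Z')$. The process $\beta:=-\int_0^1\nabla G(Z+u(Z'-Z))du$ belongs to $\HB$, and
\begin{equation}\label{eq:linear}
\xi'-\xi=y'-y+\int_0^T(Z'_t-Z_t)\cdot dW_t^\beta.
\end{equation}
The integral is a $\PP^\beta$-martingale, which proves uniqueness. For an admissible $\nu$, a change of measure shows that the utility of the Agent equals
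\[
-e^{-Ry}\,\E^{\PP^{b(\nu)-RZ}}\Big[\exp\Big(R\int_0^T\big(g_t(Z_t)-b_t(\nu_t)\cdot Z_t+c_t(\nu_t)\big)dt\Big)\Big].
\]
The integrand is non-negative and vanishes only at $\nu^\star(Z)$, which is admissible. Finally, \eqref{eq:bill} follows from \eqref{eq:wage}.
\end{proof}

Fix now $\xi\in\Cc$ with $y(\xi)=0$. Let $W:=W^{m(Z)}$, $\widetilde\Q:=\PP^{m(Z)-RZ}$ and $\widetilde W:=W+R\int_0^\cdot Z_tdt$. The measure $\widetilde\Q$, with expectation $\widetilde\E$, is $\Q^\xi$ weighted by the marginal utility of the Agent. Each $\eta\in\LL$ has two representations,
\[
\eta=\E^\xi[\eta]+\int_0^T\sigma_t[\eta]\cdot dW_t=\widetilde\E[\eta]+\int_0^T\theta_t[\eta]\cdot d\widetilde W_t.
\]
We define the bilinear form
\[
B(\eta,w):=\E^\xi\int_0^T\theta_t[\eta]\cdot K_t(Z_t)\,\sigma_t[w]\,dt.
\]
It is not symmetric in general. By (B2), $\E^\xi$, $\widetilde\E$ and $B$ extend continuously to $L^p(\PP)$ for $p$ large. We call $w\in\LL$ \textit{regular} if $\sigma[w]$ is bounded, or if $K_t(z)$ does not depend on $z$. The next lemma shows that $B(\eta,w)$ is the first-order effect of a bonus $\eta$ on the expected value of $w$.

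\begin{lemma}\label{lem:expansion}
There are $\eps_0>0$, $p<\infty$ and $C$ such that, whenever $\|\delta\|_*\le\eps_0$, one has $\xi+\delta\in\Cc$ and
\begin{align}
|y(\xi+\delta)-\widetilde\E[\delta]|&\le C\|\delta\|_p^2,\label{eq:e1}\\
|\E^{\xi+\delta}[w]-\E^\xi[w]|&\le C\|w\|_p\|\delta\|_p\quad\text{for }w\in L^p(\PP),\label{eq:e2}\\
|\E^{\xi+\delta}[w]-\E^\xi[w]-B(\delta,w)|&\le C_w\|\delta\|_p^2\quad\text{for regular }w.\label{eq:e3}
\end{align}
None of the constants depends on $\delta$.
\end{lemma}

\begin{proof}
\textit{Step 1: existence.} We use the contraction argument of Tevzadze \cite{Tev}. Let
\[
r_t(u):=G_t(Z_t+u)-G_t(Z_t)-\nabla G_t(Z_t)\cdot u,
\]
so that $r_t(0)=0$ and $|r_t(u)-r_t(u')|\le C(|u|+|u'|)|u-u'|$. The wage $\xi+\delta$ corresponds to a pair $(y',Z+\Delta)$ if and only if
\begin{equation}\label{eq:Delta}
\delta-\int_0^Tr_t(\Delta_t)dt=y'+\int_0^T\Delta_t\cdot d\widetilde W_t.
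\end{equation}
Set $\mathcal T\Delta:=\theta[\delta-\int_0^Tr_t(\Delta_t)dt]$. The conditional variance at time $t$ of an integral $\int_0^Ta_sds$, with $a$ progressive, is at most the conditional second moment of $\int_t^T|a_s|ds$. Hence (B1), (B2) and the Cauchy--Schwarz inequality give
\[
\|\mathcal T\Delta\|_*\le C(\|\delta\|_*+\|\Delta\|_*^2),\qquad
\|\mathcal T\Delta-\mathcal T\Delta'\|_*\le C(\|\Delta\|_*+\|\Delta'\|_*)\|\Delta-\Delta'\|_*.
\]
For $\eps_0$ small, $\mathcal T$ has a fixed point with $\|\Delta\|_*\le1$. It solves \eqref{eq:Delta}.

\textit{Step 2: estimates on $\Delta$.} All the measures below are of the form $\PP^\beta$, with $\beta$ in a fixed ball. Apply the Burkholder--Davis--Gundy inequality to \eqref{eq:linear}, and then to $\Delta-\theta[\delta]=-\theta[\int_0^Tr_t(\Delta_t)dt]$. For each $q$ we find $p$ and $C$ such that
\begin{equation}\label{eq:Dq}
\|\Delta\|_q\le C\|\delta\|_p,\qquad\|\Delta-\theta[\delta]\|_q\le C\|\delta\|_p^2.
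\end{equation}
Taking the $\widetilde\Q$-expectation in \eqref{eq:Delta} gives \eqref{eq:e1}.

\textit{Step 3: change of effort.} Under $\Q^{\xi+\delta}$, the process $W$ has drift $m(Z+\Delta)-m(Z)$. Thus, for $w\in\LL$,
\[
\E^{\xi+\delta}[w]-\E^\xi[w]=\E^{\xi+\delta}[w'],\qquad w':=\int_0^T\sigma_t[w]\cdot\big(m_t(Z_t+\Delta_t)-m_t(Z_t)\big)dt.
\]
For each $q$, \eqref{eq:Dq} gives $\|w'\|_q\le C\|w\|_p\|\delta\|_p$ with $p$ large. This proves \eqref{eq:e2}, by density. Applying \eqref{eq:e2} to $w'$, we may replace $\E^{\xi+\delta}[w']$ by $\E^\xi[w']$ at a cost $C_w\|\delta\|_p^2$, after increasing $p$. The difference $m(Z+\Delta)-m(Z)-K(Z)\Delta$ is bounded by $C|\Delta|^2$, and it vanishes if $K$ does not depend on $z$. For regular $w$ we can therefore replace $m(Z+\Delta)-m(Z)$ by $K(Z)\Delta$ at the same cost. The second bound in \eqref{eq:Dq} then yields \eqref{eq:e3}.
\end{proof}

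\section{Solving the Principals problem}\label{sec:principals}

\subsection{Equilibrium conditions}

We keep $\xi\in\Cc$ with $y(\xi)=0$. It will be useful to allow a small lottery in the total payment. Let $\varsigma\in\{-1,1\}$ be a fair coin, independent of $X$, which the auditor tosses privately at time $T$. A kernel from $\widehat\Omega:=\Omega\times\{-1,1\}$ defines a reporting system, by averaging over the coin. For $\tau\in[0,1)$, the payment
\[
F:=\xi-\frac1R\log(1+\tau\varsigma)
\]
has effective wage $\xi$. When $\tau=0$ the coin can be ignored. For a function $\eta$ on $\widehat\Omega$, put
\[
\bar\eta:=\E[\eta\,|\,X],\qquad\tilde\eta:=\E[(1+\tau\varsigma)\eta\,|\,X].
\]
We say that $\eta$ belongs to $\LL$ or to $BMO$ if both $\eta(\cdot,1)$ and $\eta(\cdot,-1)$ do.

\begin{definition}
A sharing rule is a family $\xi_1,\dots,\xi_N\in\LL$ of functions on $\widehat\Omega$ whose sum is $F$. It is implemented by a kernel from $\widehat\Omega$ and an equilibrium $f$ if, almost surely,
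\[
\sum_if_i(S_i)=F\qquad\text{and}\qquad\E[f_i(S_i)\,|\,X,\varsigma]=\xi_i\quad\text{for every }i.
\]
\end{definition}

Given a sharing rule, let $w_i:=\ell_i-\bar\xi_i$ and
\begin{equation}\label{eq:D}
D_i(\eta):=B(\tilde\eta,w_i)+\widetilde\E[\tilde\eta]-\E^\xi[\bar\eta].
\end{equation}
This is the marginal gain of Principal $i$ from an additional payment $\eta$. The three terms are the effect on effort, the fee that she can charge for $\eta$, and its expected cost. The functional $D_i$ is continuous on $L^p(\widehat\Omega)$ for $p$ large, and $D_i(1)=0$. We identify it with a finite signed measure of mass zero, whose density lies in the dual space $L^{p'}$.

\begin{theorem}\label{thm:main}
Consider a sharing rule for which every $w_i$ is regular.
\begin{itemize}
\item[(i)] If it can be implemented, then
\begin{equation}\label{eq:scalar}
D_i(\xi_i)=0,\qquad i=1,\dots,N.
\end{equation}
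\item[(ii)] Conversely, assume \eqref{eq:scalar} and $\xi_i\in BMO$ for all $i$. If $N=2$, assume also that $D_1,D_2$ are linearly independent or that one of them is zero. Then the rule is implemented by real-valued reports and the contracts $f_i(s)=s$, which form a strict equilibrium.
\end{itemize}
\end{theorem}

Both parts use the following computation. Start from a profile which satisfies the two identities of the definition, and let Principal $i$ replace $f_i$ by $f_i+h$. The effective wage becomes $\xi+\delta$, where
\begin{equation}\label{eq:delta}
\delta=-\frac1R\log\E\big[(1+\tau\varsigma)e^{-Rh(S_i)}\,\big|\,X\big].
\end{equation}
If $\xi+\delta\in\Cc$, define
\begin{equation}\label{eq:gain}
\mathfrak g(h):=\E^{\xi+\delta}[w_i-h(S_i)]-\E^\xi[w_i]+y(\xi+\delta).
\end{equation}
This quantity is unchanged when a constant is added to $h$. It is the gain from the admissible deviation $h-y(\xi+\delta)$. If $h$ is itself admissible, then $y(\xi+\delta)\ge0$ and its gain is at most $\mathfrak g(h)$.

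\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Let $h$ be bounded and $\eta:=\E[h(S_i)|X,\varsigma]$. For the deviation $uh$, with $u\to0$, we have $\delta=u\tilde\eta+O(u^2)$ uniformly on $\Omega$. Lemma \ref{lem:expansion} gives $\mathfrak g(uh)=uD_i(\eta)+O(u^2)$, so $D_i(\eta)=0$. Take $h=(-n)\vee f_i\wedge n$. As $n\to\infty$, $\eta$ converges to $\xi_i$ in every $L^p$, and \eqref{eq:scalar} follows.
\end{proof}

\subsection{Construction of the reports}

Let $E_0:=\{s\in\R^N:\sum_is_i=0\}$, and let $(e_i)$ be the canonical basis of $\R^N$. For $\eps>0$, let $\rho$ be the probability density on $E_0$ proportional to $\exp(-\sqrt{1+\eps^2|s|^2})$. Its $N$ marginals have the same even density $\varphi$. We have
\begin{equation}\label{eq:flat}
\rho(s+s')\le e^{\eps|s'|}\rho(s),\qquad|\nabla^2\rho|\le C\eps^2\rho,\qquad\varphi(r+r')\le e^{2\eps|r'|}\varphi(r).
\end{equation}
The last bound follows from the first one by a translation along $e_1-e_2$. Write $x:=(\xi_1,\dots,\xi_N)$, a function of $\hat\omega\in\widehat\Omega$.

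\begin{lemma}\label{lem:mask}
Under the assumptions of Theorem \ref{thm:main} (ii), there is $C$ such that, for every small $\eps$, there are probability densities $\pi(\cdot|\hat\omega)$ on the hyperplanes $x(\hat\omega)+E_0$, measurable in $\hat\omega$ and with marginals $\pi_i(\cdot|\hat\omega)$, which satisfy:
\begin{itemize}
\item[(a)] the mean of $\pi(\cdot|\hat\omega)$ is $x(\hat\omega)$;
\item[(b)] $|\pi(s|\hat\omega)-\rho(s-x(\hat\omega))|\le C\eps\,\rho(s-x(\hat\omega))$;
\item[(c)] $D_i(\pi_i(r|\cdot))=0$ for every $i$ and every $r\in\R$.
\end{itemize}
\end{lemma}

\begin{proof}
By (B1) and H\"older's inequality, $\int e^{c|x|}d|D_i|<\infty$ for some $c>0$. Let $\lambda_i$ be the image of the signed measure $D_i$ under $\xi_i$. It has mass zero and an exponential moment. By \eqref{eq:scalar}, its first moment is zero.

Call a function on $\widehat\Omega$ \textit{localised} if it is bounded, measurable and zero outside $\{|x|\le n\}$ for some $n$. Choose localised functions $\chi_i$ with $D_i(\chi_i)=1$, taking $\chi_i=0$ if $D_i=0$. These choices do not depend on $\eps$.

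\textit{Case $N\ge3$.} For each $i$, choose distinct indices $j(i),k(i)$ different from $i$. Put $u:=e_i-e_{j(i)}$ and $u':=e_i-e_{k(i)}$, and define on $E_0$
\[
\Gamma_i(s):=\int_\R r^2\int_0^1(1-a)\,(\partial_u\partial_{u'}\rho)(s-aru)\,da\,\lambda_i(dr).
\]
By \eqref{eq:flat}, $|\Gamma_i|\le C\eps^2\rho$ for small $\eps$. The $l$th marginal of $\partial_u\partial_{u'}\rho$ is $u_lu'_l\varphi''$, which is zero unless $l=i$. Hence all the marginals of $\Gamma_i$ vanish except the $i$th. By Taylor's formula, that one is
\[
\int_\R\big(\varphi(\cdot-r)-\varphi+r\varphi'\big)\lambda_i(dr)=\varphi*\lambda_i.
\]
For $s\in x+E_0$, set
\[
\pi(s|\cdot):=\rho(s-x)-\sum_i\chi_i\,\Gamma_i(s-Fe_{j(i)}).
\]
Where $\chi_i\ne0$, both $x$ and $F=\sum_l\xi_l$ are bounded. Thus \eqref{eq:flat} gives (b), and $\pi$ is positive for small $\eps$. Its marginals are
\[
\pi_i(r|\cdot)=\varphi(r-\xi_i)-\chi_i\,(\varphi*\lambda_i)(r).
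\]
They have mass one and mean $\xi_i$. Since $D_i(\varphi(r-\xi_i))=(\varphi*\lambda_i)(r)$, they satisfy (c).

\textit{Case $N=2$.} Here $S_2=F-S_1$, and only $\pi_1$ has to be chosen. Write $[r]$ for the Dirac mass at $r$. Suppose that we have signed measures $\Upsilon_{\hat\omega}$ on $\R$, of mass one and mean $\xi_1(\hat\omega)$, such that the measures $|\Upsilon*[-\xi_1]|$ have a uniformly bounded exponential moment and
\begin{equation}\label{eq:two}
\int\Upsilon\,dD_1=0,\qquad\int\Upsilon*[-F]\,dD_2=0.
\end{equation}
Then $\pi_1:=\varphi*\Upsilon$ has the required properties. Indeed, (a) is clear. Property (b), and hence positivity, follows from
\[
|\pi_1(r|\cdot)-\varphi(r-\xi_1)|\le\varphi(r-\xi_1)\int(e^{2\eps|r'|}-1)\,\big|\Upsilon*[-\xi_1]\big|(dr').
\]
Property (c) follows from \eqref{eq:two}, because $\pi_2(r|\cdot)=(\varphi*\Upsilon*[-F])(-r)$.

It remains to construct $\Upsilon$. The family $\Upsilon^0:=[\xi_1]-\chi_1\lambda_1$ meets all the requirements except possibly the second identity in \eqref{eq:two}. This settles the case $D_2=0$, and by symmetry the case $D_1=0$. Otherwise $D_1,D_2$ are linearly independent, and there is a localised $\chi$ with $D_1(\chi)=0$ and $D_2(\chi)=1$. Define the signed measures
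\[
\alpha:=\int\chi\,[-F]\,dD_2,\qquad\mu:=\int\Upsilon^0*[-F]\,dD_2.
\]
The measure $\alpha$ has compact support and mass one. Let $a_0$ be its mean. The measure $\mu$ has an exponential moment, mass $D_2(1)=0$ and first moment $-D_2(\xi_2)=0$. Set
\[
\Upsilon:=(\alpha*\Upsilon^0-\chi\mu)*[-a_0].
\]
It has mass one and mean $\xi_1$. The moment bound holds because $\chi_1$ and $\chi$ are localised. The first identity in \eqref{eq:two} holds since $D_1(\chi)=0$, and the second one reduces to $\alpha*\mu-\mu*\alpha=0$.
\end{proof}

\subsection{Verification}

By (c), no deviation has a first-order gain. We now show that the remaining gain carries a factor $\eps^2$, uniformly over all deviations, while the cost of the risk that the deviation imposes on the Agent does not.

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Draw $S$ from $\pi(\cdot|X,\varsigma)$ and take $f_i(s)=s$. By Lemma \ref{lem:mask}, $\sum_iS_i=F$, $\E[S_i|X,\varsigma]=\xi_i$, and $S$ has moments of all orders. The profile is therefore admissible. Fix $i$ and a deviation $h$. No constant below depends on $h$ or on $\eps$.

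By (b) and \eqref{eq:flat},
\begin{equation}\label{eq:ratio}
e^{-\Theta}\le\frac{\pi_i(r|X,\varsigma)}{\varphi(r)}\le e^{\Theta},\qquad\Theta:=C\eps\big(1+|\xi_i(\cdot,1)|+|\xi_i(\cdot,-1)|\big).
\end{equation}
If $\int e^{-Rh}\varphi=\infty$, then $\delta=-\infty$ and the deviation is not admissible. Otherwise we add a constant to $h$ so that $\int e^{-Rh}\varphi=1$. This does not change $\mathfrak g(h)$.

\textit{Step 1: every deviation is small in $BMO$.} Let $\Phi(a):=\int e^{-Rh(r)}\varphi(r-a)dr$. By \eqref{eq:flat}, $\log\Phi$ is $2\eps$-Lipschitz. By (b) and \eqref{eq:delta}, $-R\delta$ differs by at most $C\eps$ from
\[
\log\Big(\frac{1+\tau}2\Phi(\xi_i(\cdot,1))+\frac{1-\tau}2\Phi(\xi_i(\cdot,-1))\Big).
\]
This is a $2\eps$-Lipschitz function of two fixed elements of $BMO$. Its conditional variances are thus at most $C\eps^2$, and $\|\delta\|_*\le C\eps$. For small $\eps$, Lemma \ref{lem:expansion} applies to every $h$.

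\textit{Step 2: the cost of a deviation.} Write $h=v+\psi$, where $v:=(1-e^{-Rh})/R$ and $\psi\ge0$. Then $\int v\varphi=0$. Let $n_h:=\int|v|\varphi$. The relative entropy of the density $\varphi$ with respect to $e^{-Rh}\varphi$ is $R\int h\varphi=R\int\psi\varphi$, and their $L^1$ distance is $Rn_h$. Pinsker's inequality gives $\int\psi\varphi\ge\frac R2n_h^2$. By \eqref{eq:ratio} and (B2), for small $\eps$,
\begin{equation}\label{eq:cost}
\E^{\xi+\delta}[\psi(S_i)]\ge\frac R2n_h^2\,\E^{\xi+\delta}[1-\Theta]\ge\frac R4n_h^2.
\end{equation}

\textit{Step 3: its benefit.} Let $V:=\E[v(S_i)|X,\varsigma]$. By (B1), $e^\Theta$ has moments of any prescribed order when $\eps$ is small. Fubini's theorem and (c) then give $D_i(V)=0$. Since $\int v\varphi=0$, \eqref{eq:ratio} yields
\[
|V|\le(e^\Theta-1)n_h,\qquad e^{-R\delta}=1-R\tilde V\ge e^{-\Theta}.
\]
It follows that $|\delta|\le e^\Theta|\tilde V|$ and $|\delta-\tilde V|\le\frac R2e^{2\Theta}\tilde V^2$. With $p$ as in Lemma \ref{lem:expansion}, and large enough for the continuity of $B$ and $\widetilde\E$, we obtain
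\[
\|\bar V\|_p+\|\tilde V\|_p+\|\delta\|_p\le C\eps n_h,\qquad\|\delta-\tilde V\|_p\le C\eps^2n_h^2.
\]
By \eqref{eq:e1}--\eqref{eq:e3}, each of the three differences
\[
\E^{\xi+\delta}[w_i]-\E^\xi[w_i]-B(\tilde V,w_i),\qquad y(\xi+\delta)-\widetilde\E[\tilde V],\qquad\E^{\xi+\delta}[\bar V]-\E^\xi[\bar V]
\]
is at most $C\eps^2n_h^2$ in absolute value. Inserting them in \eqref{eq:gain} and using \eqref{eq:cost},
\[
\mathfrak g(h)\le D_i(V)+C\eps^2n_h^2-\frac R4n_h^2=\Big(C\eps^2-\frac R4\Big)n_h^2.
\]
For small $\eps$ this is negative, unless the original deviation is a.e.\ constant. A positive constant is a loss, and a negative one is not admissible. The equilibrium is strict.
\end{proof}

\begin{remark}
By Step 1, every deviation either gives an effective wage in $\Cc$ or gives the Agent utility $-\infty$. The restriction to $\Cc$ thus removes no deviation that he would accept.
\end{remark}

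\subsection{General case: approaching the cooperative value}

When $\tau>0$, the two averages $\bar\xi_i$ and $\tilde\xi_i$ can be chosen independently. Once the former are fixed, \eqref{eq:scalar} is a linear system in the latter. This is what makes an arbitrarily small lottery useful.

\begin{assumption}\label{ass:lip}
Each $\ell_i$ is Lipschitz on $\Omega$. The functions $g_t(\omega,z)$ and $m_t(\omega,z)$ are Lipschitz in $\omega$, uniformly in $t$ and locally uniformly in $z$. The matrix $K_t(\omega,z)$ is never zero.
\end{assumption}

\begin{theorem}\label{thm:value}
Let Assumptions \ref{ass:tech} and \ref{ass:lip} hold.
\begin{itemize}
\item[(i)] Let $Z$ be progressive, bounded, and Lipschitz in $\omega$ uniformly in $t$. Let $\xi$ be given by \eqref{eq:wage} with $y=0$. For every $\tau\in(0,1)$, there is a reporting system with a strict equilibrium in which the effort is $\nu^\star(Z)$ and the total payoff of the Principals is
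\[
\E^\xi[L-\xi]+\frac1{2R}\log(1-\tau^2).
\]
\item[(ii)] The supremum of $\sum_iJ_i(f)$ over all reporting systems and all their equilibria is $\Vco$. The same holds for strict equilibria.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $X=\int_0^\cdot m_t(X,Z_t(X))dt+W$, with a Lipschitz drift. By Gronwall's lemma, $X$ is a Lipschitz functional of $W$. So are the $\ell_i$, and so is
\[
\xi-\int_0^TZ_t\cdot dW_t=\int_0^T\big(G_t(Z_t)+Z_t\cdot m_t(Z_t)\big)dt.
\]
A functional which is Lipschitz for the uniform norm has a bounded Malliavin derivative. By the Clark--Ocone formula, $\sigma[\ell_i]$ and $\sigma[\xi]$ are bounded.

Let $\iota_1=1$, $\iota_2=-1$ and $\iota_i=0$ for $i\ge3$. For $e\in\R^d$, set
\[
\bar\xi_i:=\bar F/N+\iota_i\,e\cdot W_T,\qquad\text{where }\bar F=\xi-\frac1{2R}\log(1-\tau^2).
\]
Each $w_i$ is regular, and $\sigma[w_1-w_2]=\sigma[\ell_1-\ell_2]-2e$. Since $K\ne0$, we can choose $e$ so that the bounded process $\vartheta:=K(Z)\sigma[w_1-w_2]$ is not a.e.\ zero. Then $\phi:=\int_0^T\vartheta_t\cdot d\widetilde W_t$ belongs to $BMO$, and
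\[
B(\phi,w_1-w_2)=\E^\xi\int_0^T|\vartheta_t|^2dt>0.
\]
The functionals $D_i$ are now fixed. For real numbers $u,y_1,\dots,y_N$ with $\sum_iy_i=0$, put
\[
\tilde\xi_i:=\tilde F/N+\iota_iu\phi+y_i,\qquad\xi_i:=\bar\xi_i+\varsigma\,\frac{\tilde\xi_i-\bar\xi_i}\tau.
\]
This is a sharing rule in $BMO$ with the indicated averages. By \eqref{eq:D}, $\sum_iD_i(\xi_i)$ does not depend on the $y_i$ and is affine in $u$, with slope $B(\phi,w_1-w_2)$. Choose $u$ so that it vanishes. As $D_i(\xi_i)$ is affine in $y_i$ with slope one, we can then choose the $y_i$ so that \eqref{eq:scalar} holds.

The functionals $D_1$ and $D_2$ agree and are non-zero on $\{\eta:\tilde\eta=0\}$, and they differ at $\phi$. They are thus linearly independent, and Theorem \ref{thm:main} (ii) applies. The total payoff is $\E^\xi[L-\bar F]$.

(ii) The upper bound is \eqref{eq:jensen}. For the lower bound, we may take $y=0$ in the definition of $\Vco$. Suppose that $\|Z^n-Z\|_2\to0$ and $\sup_n\|Z^n\|_*<\infty$. The corresponding wages $\xi^n$ converge to $\xi$ in probability and are bounded in every $L^p$. The densities of $\Q^{\xi^n}$ converge in probability and are bounded in some $L^q$ with $q>1$. Hence $\E^{\xi^n}[L-\xi^n]\to\E^\xi[L-\xi]$.

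Apply this first to $Z^n=Z\mathbf 1_{\{|Z|\le n\}}$. Then approximate a bounded $Z$ by uniformly bounded step processes whose values are Lipschitz functions of finitely many past values of $X$. This shows that $\Vco$ is the supremum over the processes considered in (i). It remains to let $\tau\to0$.
\end{proof}

\subsection{The Agent may reject some offers}

So far the Agent has accepted all the contracts together, as in \cite{MR}. Suppose now that he may accept any subset of them before choosing his effort. If he accepts none, his wage is $0$ and Principal $i$ obtains $\E^0[\ell_i]$.

\begin{proposition}\label{prop:reject}
In Theorem \ref{thm:main} (ii), assume that $\E^\xi[w_i]>\E^0[\ell_i]$ for every $i$. For small $\eps$, accepting all the contracts is optimal for the Agent. After a deviation by one Principal, none of his optimal replies increases her payoff.
\end{proposition}

The assumption can be met by constant transfers as soon as the total payoff exceeds $\E^0[L]$.

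\begin{proof}
Let Principal $i$ offer any contract $f_i'$. Suppose that the Agent accepts the offer of some $j\ne i$ and rejects the offer of some $k$. Translating $S$ by $r(e_k-e_j)$, with $r>0$, lowers his total payment $F'$ by $r$. By (b) and \eqref{eq:flat}, it multiplies the density by at least $\frac13e^{-2\eps r}$. Thus
\[
\E[e^{-RF'}|X]\ge\tfrac13e^{(R-2\eps)r}\,\E[e^{-RF'}|X]\quad\text{for all }r>0,
\]
and his utility is $-\infty$ if $2\eps<R$. In the absence of a deviation this applies to every non-empty proper subset, which proves the first claim.

After a deviation, he accepts all the offers, none, or only that of Principal $i$. The first case is covered by Theorem \ref{thm:main}, and the second by the assumption. In the third case, Step 1 of the verification, with $h=f'_i$ and equal weights on the two values of the coin, shows that his effective wage $\delta$ satisfies $\|\delta\|_*\le C\eps$. Apply Lemma \ref{lem:expansion} at the wage $0$ to $\delta-\E[\delta]$. It gives $\delta\in\Cc$ and $\E^\delta[\ell_i]\le\E^0[\ell_i]+C\eps$. By Jensen's inequality and \eqref{eq:bill}, her expected payment is at least $y(\delta)\ge0$. For small $\eps$ the deviation is a loss.
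\end{proof}

\section{Application to the linear-quadratic model}\label{sec:LQ}

\subsection{The model and the critical maturity}

Let $A=\R^d$, $b(a)=\mathsf ba$ with $\mathsf b$ an invertible matrix, $c(a)=|a|^2/2$, and $\ell_i=\gamma_i\cdot X_T$. We assume that $\gamma:=\sum_i\gamma_i\ne0$. Then $K=\mathsf b\mathsf b^\top$ is constant and positive definite, and every $w\in\LL$ is regular. The example of \cite[Section 5]{MR} takes this form after multiplying the output by the inverse of its volatility matrix.

By \eqref{eq:bill},
\[
\E^\xi[L-\xi]=-y+\E^\xi\int_0^T\Big(\gamma\cdot KZ_t-\frac12Z_t\cdot(K+RI)Z_t\Big)dt.
\]
The merged firm therefore has a unique optimal wage, denoted by $\xi$ from now on. It has $y=0$ and the constant slope
\begin{equation}\label{eq:z}
z:=(K+RI)^{-1}K\gamma,\qquad\text{so that}\quad K(\gamma-z)=Rz.
\end{equation}
For comparison, the equilibrium of \cite{Dixit,MR} with full observation has slope $(K+NRI)^{-1}K\gamma$.

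Let $\lambda$ be the largest eigenvalue of $K$, and set
\begin{equation}\label{eq:Tstar}
T^\star:=\frac4{R^2}\int_0^{1/\lambda}\frac{du}{z\cdot(K-uK^2)^{-1}z}.
\end{equation}
The solution of
\[
\kappa'=\frac{R^2}4\,z\cdot(K-\kappa K^2)^{-1}z,\qquad\kappa(0)=0,
\]
increases on $[0,T^\star)$ and tends to $1/\lambda$. For $T<T^\star$, define
\[
H:=\int_0^T(K^{-1}-\kappa(s)I)^{-1}ds,\qquad|v|_H:=\sqrt{v\cdot Hv}.
\]
Let $d_i:=z-\sum_{j\ne i}\gamma_j$, and, again for $T<T^\star$,
\[
\mathfrak D:=\Big(\sum_i|d_i|_H\Big)^2-\Big|\sum_id_i\Big|_H^2.
\]
The number $\mathfrak D\ge0$ measures the conflict between the Principals. It vanishes exactly when all the $d_i$ point in the same direction.

\begin{theorem}\label{thm:LQ}
In the linear-quadratic model, the following hold.
\begin{itemize}
\item[(i)] If $T>T^\star$, some reporting system has an efficient strict equilibrium.
\item[(ii)] Let $T<T^\star$. If $\mathfrak D>4(N-1)RT|z|^2$, some reporting system has an efficient strict equilibrium. If $\mathfrak D<4(N-1)RT|z|^2$, no reporting system has an efficient equilibrium.
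\item[(iii)] If $\gamma_1=\dots=\gamma_N$, some reporting system has an efficient equilibrium if and only if $T>T^\star$.
\end{itemize}
\end{theorem}

We do not decide the case of equality in (ii), nor the case $T=T^\star$ for non-identical Principals.

\subsection{Comparison with the aggregated offer: proof of Theorem \ref{thm:LQ}}

Let $\mathbb H$ be the space of progressive processes with $\E^\xi\int_0^T|\theta_t|^2dt<\infty$. For $\theta\in\mathbb H$, put $M_t:=\int_0^tK\theta_s\cdot dW_s$ and
\[
\qf(\theta):=\E^\xi\int_0^T\big(\theta_t\cdot K\theta_t+R(z\cdot\theta_t)M_t\big)dt,\qquad
\Lambda_i(\theta):=\E^\xi\int_0^T\theta_t\cdot Kd_i\,dt.
\]
The quadratic form $\qf$ is continuous on $\mathbb H$. We denote by $\langle\cdot,\cdot\rangle$ the associated symmetric bilinear form. For the constant process $z$, we have $\qf(z)=Tz\cdot Kz$, and \eqref{eq:z} gives
\begin{equation}\label{eq:wedge}
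\qf(z)-\sum_i\Lambda_i(z)=(N-1)RT|z|^2>0.
\end{equation}

\begin{lemma}\label{lem:reduce}
If some reporting system has an efficient equilibrium, then the system
\begin{equation}\label{eq:system}
\sum_i\theta^i=z,\qquad\qf(\theta^i)=\Lambda_i(\theta^i),\quad i=1,\dots,N,
\end{equation}
has a solution in $\mathbb H^N$. If it has a bounded solution, then some reporting system has an efficient strict equilibrium.
\end{lemma}

\begin{proof}
Take $\tau=0$ and a sharing rule which does not depend on the coin. With $\theta^i:=\theta[\xi_i]$,
\[
\xi_i=\widetilde\E[\xi_i]+\int_0^T\theta^i_t\cdot dW_t+R\int_0^Tz\cdot\theta_t^i\,dt.
\]
If $M^i$ is the martingale attached to $\theta^i$, then $B(\xi_i,\xi_i)=\E^\xi[\xi_iM^i_T]=\qf(\theta^i)$. Moreover $\sigma[\ell_i]=\gamma_i$ and $K\gamma_i-Rz=Kd_i$. Hence
\[
D_i(\xi_i)=\Lambda_i(\theta^i)-\qf(\theta^i).
\]
By \eqref{eq:jensen}, the total payment in an efficient equilibrium is $\xi$. Since $\theta[\xi]=z$, the first claim follows from Theorem \ref{thm:main} (i).

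Conversely, a bounded solution defines a sharing rule $\xi_i:=\widetilde\E[\xi]/N+\int_0^T\theta^i_t\cdot d\widetilde W_t$, which lies in $BMO$ and satisfies \eqref{eq:scalar}. Suppose that $N=2$ and that $D_1,D_2$ are non-zero and proportional. Then both vanish at $\xi_1$ and at $\xi_2$, hence at $\xi$. This is impossible, because
\[
D_1(\xi)+D_2(\xi)=Tz\cdot K(\gamma-z)-2RT|z|^2=-RT|z|^2.
\]
Theorem \ref{thm:main} (ii) thus applies.
\end{proof}

\begin{lemma}\label{lem:sign}
If $T<T^\star$, then $\langle\cdot,\cdot\rangle$ is an inner product equivalent to that of $\mathbb H$, and the elements $p_i$ which represent $\Lambda_i$ satisfy $\langle p_i,p_j\rangle=d_i\cdot Hd_j$. If $T=T^\star$, then $\qf\ge0$. If $T>T^\star$, then $\qf$ is positive definite on one infinite-dimensional space of bounded processes, and negative definite on another.
\end{lemma}

\begin{proof}
Let $t_0\in[0,T]$ satisfy $T-t_0<T^\star$. For $t\ge t_0$, set
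\[
A_t:=K-\kappa(T-t)K^2,\qquad u_t:=\theta_t+\frac R2M_tA_t^{-1}z.
\]
The matrices $A_t$ are uniformly positive definite. It\^o's formula for $\kappa(T-t)M_t^2$ gives
\begin{equation}\label{eq:square}
\E^\xi\int_{t_0}^T\big(\theta_t\cdot K\theta_t+R(z\cdot\theta_t)M_t\big)dt=\E^\xi\int_{t_0}^Tu_t\cdot A_tu_t\,dt-\kappa(T-t_0)\,\E^\xi[M_{t_0}^2].
\end{equation}

If $T<T^\star$, take $t_0=0$. The map $\theta\mapsto u$ is an isomorphism of $\mathbb H$, since $M$ is recovered from $u$ by solving a linear stochastic differential equation. This proves the equivalence of the inner products. As $\E^\xi[M_t]=0$, we have $\Lambda_i(\theta)=\E^\xi\int_0^Tu_t\cdot Kd_i\,dt$. So $p_i$ corresponds to $u_t=A_t^{-1}Kd_i$, and the formula for $\langle p_i,p_j\rangle$ follows from $\int_0^TKA_t^{-1}K\,dt=H$.

If $T=T^\star$, then \eqref{eq:square} shows that $\qf\ge0$ on the dense set of processes which vanish on some interval $[0,t_0]$ with $t_0>0$.

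Let $T>T^\star$ and $s:=(T-T^\star)/3$. Let $e$ be a unit vector with $Ke=\lambda e$. For $a>0$, take
\[
\theta=0\ \text{on }[0,s],\qquad\theta=e\ \text{on }(s,2s],\qquad\theta=-aM_{2s}z\ \text{on }(2s,3s].
\]
Then $\E^\xi[M_{3s}^2]\ge\E^\xi[M_{2s}^2]=\lambda^2s$. The contribution of $[0,3s]$ to $\qf(\theta)$ is
\[
\lambda s-aR|z|^2\lambda^2s^2+O(a^2),
\]
which is smaller than $\lambda s$ for small $a$. Continue with $\theta=0$ on $(3s,t_0]$ and with $u=0$ on $(t_0,T]$. By \eqref{eq:square}, this adds at most $-\kappa(T-t_0)\lambda^2s$, which tends to $-\lambda s$ as $t_0\downarrow3s$. Thus $\qf(\theta)<0$ for a suitable $t_0$.

After truncation we may assume that $\theta$ is bounded. It vanishes on $[0,s]$ and depends only on the increments of $W$ after $s$. Take disjoint events $O_n\in\mathcal F_s$ of positive probability. The processes $\mathbf 1_{O_n}\theta$ are orthogonal for $\langle\cdot,\cdot\rangle$, and $\qf(\mathbf 1_{O_n}\theta)=\Q^\xi(O_n)\qf(\theta)<0$. They span the negative space. The same construction, started from $e\mathbf 1_{(s,T]}$, gives the positive one.
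\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LQ}]
(i) Let $a_i:=\qf(z)-\Lambda_i(z)=Tz\cdot K(\gamma-\gamma_i)$. Since $\sum_ia_i=(N-1)Tz\cdot K\gamma>0$, we may relabel the Principals so that $a_1+a_2>0$. We look for a solution of \eqref{eq:system} of the form
\[
\theta^1=\alpha z+\zeta,\qquad\theta^2=(1-\alpha)z-\zeta,\qquad\theta^i=0\quad(i\ge3),
\]
where $\alpha\in\R$, $\zeta$ is bounded, and $\langle z,\zeta\rangle=\Lambda_1(\zeta)=\Lambda_2(\zeta)=0$. The system becomes
\[
\qf(\zeta)=\alpha\Lambda_1(z)-\alpha^2\qf(z)=(1-\alpha)\Lambda_2(z)-(1-\alpha)^2\qf(z).
\]
The second equality holds for $\alpha=a_2/(a_1+a_2)$. By Lemma \ref{lem:sign}, $\qf$ takes both signs, hence every real value, on the bounded processes which satisfy the three linear constraints. Lemma \ref{lem:reduce} concludes.

(ii) Write $\|\cdot\|$ for the norm $\sqrt\qf$. The $i$th equation of \eqref{eq:system} reads $\|2\theta^i-p_i\|=\|p_i\|$. By \eqref{eq:wedge},
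\begin{equation}\label{eq:polygon}
\Big\|2z-\sum_ip_i\Big\|^2=4(N-1)RT|z|^2+\Big\|\sum_ip_i\Big\|^2.
\end{equation}
If \eqref{eq:system} has a solution, the triangle inequality bounds the left side by $(\sum_i\|p_i\|)^2$. This means that $\mathfrak D\ge4(N-1)RT|z|^2$.

Conversely, suppose that this inequality is strict. Let $\mathbb V$ be a space of bounded processes which contains $z$, with $2\le\dim\mathbb V<\infty$, and let $p_i'$ be the orthogonal projection of $p_i$ on $\mathbb V$. Identity \eqref{eq:polygon} also holds for the $p_i'$. Bounded processes are dense, so we can choose $\mathbb V$ such that
\[
\Big\|\sum_ip_i'\Big\|<\Big\|2z-\sum_ip_i'\Big\|<\sum_i\|p_i'\|.
\]
The set of $(v_1,\dots,v_N)\in\mathbb V^N$ with $\|v_i\|=\|p_i'\|$ is connected. On this set $\|\sum_iv_i\|$ takes the two outer values above, and hence the middle one. After applying an isometry of $\mathbb V$, we may assume that $\sum_iv_i=2z-\sum_ip_i'$. Then $\theta^i:=(v_i+p_i')/2$ is a bounded solution of \eqref{eq:system}.

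(iii) By (i), we need only consider $T\le T^\star$. Then $\qf$ is convex, and the $\Lambda_i$ are all equal. A solution of \eqref{eq:system} would satisfy
\[
\qf(z)\le N\sum_i\qf(\theta^i)=N\Lambda_1(z)=\sum_i\Lambda_i(z),
\]
which contradicts \eqref{eq:wedge}.
\end{proof}

\subsection{Impact of the maturity and of the appetence parameters}

\paragraph{Meaning of the critical maturity.} For bounded $\theta$ and $\eta=\int_0^T\theta_t\cdot d\widetilde W_t$, \eqref{eq:e3} gives
\[
\qf(\theta)=\frac{d}{du}\Big|_{u=0}\E^{\xi+u\eta}[\eta].
\]
For $T\le T^\star$, a small bonus never makes the Agent lower its expected value, to first order. For $T>T^\star$ this fails for some bonuses, because the Agent evaluates future incentives under $\widetilde\Q$, while the Principals evaluate them under $\Q^\xi$. The term of $\qf$ which involves $M$ vanishes for deterministic $\theta$, so a model restricted to linear payments cannot detect $T^\star$.

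\paragraph{Identical Principals.} If $K=\lambda I$, and in particular if $d=1$, then $(1-\lambda\kappa(s))^2=1-s/T^\star$ and
\[
T^\star=\frac2{R^2|z|^2},\qquad H=\frac{2\lambda T}{1+\sqrt{1-T/T^\star}}\,I.
\]
The cooperative wage has variance $|z|^2T$. Identical Principals can therefore attain the cooperative value if and only if $R^2\,\mathrm{Var}(\xi)>2$. For a given total stake $\gamma$, this condition does not depend on their number.

\paragraph{Competitive Principals.} Consider the example of \cite[Section 5]{MR} with independent projects of unit volatility, a common efficiency parameter $k$ and a common appetence parameter $a\in[0,1]$. Thus $N=d=2$, $K=k^2I$, $\gamma_1=(1+a,-a)$ and $\gamma_2=(-a,1+a)$. We find
\[
z=(z_0,z_0),\qquad z_0=\frac{k^2}{k^2+R},\qquad T^\star=\Big(\frac1R+\frac1{k^2}\Big)^2.
\]
Let $T<T^\star$. Since $|d_1|=|d_2|$,
\[
\mathfrak D=|d_1-d_2|_H^2>2k^2T(1+2a)^2\ge8k^2Tz_0(1-z_0)=4RT|z|^2.
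\]
Hence, for every $R>0$ and every $T\ne T^\star$, some reporting system has an equilibrium with exactly the wage and the effort of the merged firm. For the equilibrium with full observation, the two efforts agree only when $R=0$ \cite[Proposition 5.2]{MR}.

\section{Conclusion}

Under our assumptions, the loss which risk-neutral Principals suffer from competing for a common Agent can be made arbitrarily small, in the best equilibrium, by choosing what each of them observes. For the sharing rules covered by Theorem \ref{thm:main}, the only constraint that reports cannot remove is a Principal's freedom to rescale her own payment. In the linear-quadratic model, this constraint prevents exact efficiency when the maturity is short and the interests of the Principals are close.

Two questions remain open. The first is whether some reporting system makes all equilibria nearly efficient. The second is how much can be recovered when individual payments are bounded or the Principals are risk-averse, since the noise in the reports then has a cost.

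\end{document}
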